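# Approximating Fourier Integral Operators by FIONets of Bounded Depth and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a network representing wave propagation needs no more layers or channels as the resolution grows. The FIONet of Kothari, de Hoop and Dokmanić filters an image, resamples it on warped grids, and multiplies it pointwise. On $N\times N$ images it uses at least order $\sqrt N$ such branches, and its error bound for a Fourier integral operator (FIO) is set by the coarsest scale. We prove that eleven FIONet blocks in cascade approximate any smooth FIO in $d$ dimensions with operator-norm error $O(N^{-m})$, for any $m$, using $O(m^d)$ branches at every resolution. A single block cannot do this in general, whatever its weights. As a consequence, an FIO can be applied in $O(N^d\log N)$ operations with an error that decays faster than every power of $N$.

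## 1 Introduction

We ask how large a neural network must be to represent the operators of wave-based imaging. A variable medium displaces each wave packet by an amount that depends on its direction. The FIONet [1] therefore assigns one warp to each direction, and finer images require more directions. Our construction removes this growth by letting packets of all directions share a few channels.

Fix $d\ge1$ and let $N$ be a power of two. Write $[N]=\{0,\dots,N-1\}$ and $e(t)=e^{2\pi \mathrm{i}t}$. An image is a function on the grid $G=N^{-1}[N]^d$. We identify it with the trigonometric polynomial $u(x)=\sum_{\xi\in\Omega}\hat u(\xi)e(x\cdot\xi)$, where $\Omega=\mathbb Z^d\cap[-N/2,N/2)^d$, and set $\|u\|^2=N^{-d}\sum_{G}|u|^2=\sum_\Omega|\hat u|^2$. Applying an FIO to this polynomial and sampling the result gives the standard discrete FIO [4, 5],

$$
F[u](y)=\sum_{\xi\in\Omega}K(y,\xi)\hat u(\xi),\qquad K(y,\xi)=a(y,\xi)\,e(S(y,\xi)),\qquad y\in G. \tag{1}
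$$

We assume that $S$ is real and that, for $y$ in a neighborhood of $[0,1]^d$ and all $\xi\in\mathbb R^d$,

$$
|\partial_y^\alpha\partial_\xi^\beta a|\le C_{\alpha\beta}(1+|\xi|)^{-|\beta|},\qquad
|\partial_y^\alpha\partial_\xi^\beta S|\le C'_{\alpha\beta}(1+|\xi|)^{1-|\beta|}. \tag{2}
$$

A smooth phase that is homogeneous of degree one satisfies (2) after a cutoff in $|\xi|<1$, which leaves (1) unchanged. We need neither analyticity nor nondegeneracy.

### 1.1 Our results

Theorem 1 of [1] states that, for $d=2$, suitable weights give

$$\|F[u]-\mathrm{FIONet}_\Theta[u]\|=O(2^{-k_{\min}/2})\|u\|.$$

Here $k_{\min}$ and $k_{\max}$ are the coarsest and finest dyadic scales, and $N\asymp2^{k_{\max}}$. That network has at least order $2^{k_{\max}/2}$ branches.

Our Theorem 1 replaces the error by $O(2^{-mk_{\max}})$ for any $m$, low frequencies included. It also makes the number of branches independent of $k_{\max}$, and it holds in every dimension. The price is a cascade of eleven blocks whose warps rearrange pixels and need not be diffeomorphisms. Two corollaries give a fast algorithm and cover propagation through caustics.

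Theorem 2 shows that a cascade is necessary. For a typical phase, one block needs unboundedly many branches even at a fixed accuracy. If the branches have bounded total energy, it needs order $\sqrt N$ of them, which is sharp in the plane.

### 1.2 Relation to prior work

The bound in [1] comes from the box algorithm [2, 3]. Candès, Demanet and Ying [4] reach any accuracy with about $\sqrt N$ angular wedges in the plane. Their butterfly algorithm [5] is the closest earlier result. For analytic phases it uses order $\log N$ levels and $O(N^2\log N)$ operations, with a constant polylogarithmic in the accuracy. At accuracy $N^{-m}$ this constant becomes a further power of $\log N$. Later butterfly methods [6, 7] and Butterfly-Net [8] also rely on ranks that depend on the tolerance, as does the number of curvelet matrix entries kept per row [9]. We know of no earlier representation of general smooth FIOs that has bounded depth, bounded width and polynomially small error.

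Several of our ingredients are borrowed. Factoring out the one-variable parts of the phase comes from [5], and our frequency boxes are enlarged wave atom boxes [10]. Local quadratic approximation of the phase is familiar from Gaussian beams. We use Bluestein's chirp identity [11], the factorization of linear canonical transforms into chirps (see [12]), and segmented summation by prefix sums [13]. The new step is to combine these on boxes that exceed the parabolic scale by a small power of $N$. The local kernels then have large rank, but each is a short sum of weighted Fourier kernels, and a few convolutions apply all of them at once.

The lower bounds adapt the $TT^*$ proof of Strichartz estimates (see [14]) and a pigeonhole argument in the spirit of cell sampling [15].

## 2 Fourier integral operators on enlarged boxes

We first derive the local form of $K$. Fix $0<\gamma\le1/6$ and an integer $r\ge1$, and let $N$ be large. The symbol $\lesssim$ hides constants that depend only on $d$ and on the $C'_{\alpha\beta}$ with $|\alpha|+|\beta|=2$. Constants in $O(\cdot)$ may depend on $a,S,\gamma,r$, but never on $N$ or on the box. We write $O(N^{-\infty})$ for a quantity that is $O(N^{-k})$ for every $k$.

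### 2.1 Tiling space and frequency

Choose a negative power of two $\delta$ such that

$$n:=N\delta^2\in(N^\gamma/4,\,N^\gamma],\qquad\text{and put } D:=N\delta=\sqrt{nN}.$$

Divide $[0,1)^d$ into $\delta^{-d}$ *tiles* $z+\delta[0,1)^d$, each containing $D^d$ pixels.

Next divide $\Omega$ into *boxes* $\Omega_\omega=\omega+[L]^d$, each with a scale $\lambda$.

- For $\lambda=n,2n,\dots,N/4$, cut the shell $[-2\lambda,2\lambda)^d\setminus[-\lambda,\lambda)^d$ into cubes whose side $L$ is the power of two in $(\sqrt{n\lambda}/8,\sqrt{n\lambda}/4]$.
- Make each lattice point $\omega\in[-n,n)^d$ a box of its own, with $L=1$ and $\lambda=1+|\omega|$.

In both cases $1+|\xi|\asymp\lambda$ on $\omega+L[-2,2]^d$, and

$$L\le\lambda\le N,\qquad L^2\le n\lambda,\qquad L\text{ divides }D. \tag{3}$$

Since $n\le\delta^{-1}$, the number of boxes is $\lesssim n^d+\sum_\lambda(\lambda/n)^{d/2}\lesssim\delta^{-d}$. There are therefore $\lesssim(N/n)^d$ pairs $i=(z,\omega)$ of a tile and a box.

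### 2.2 Geometry: the linear part of the phase

For a pair $i$ and $s,t\in[-2,2]^d$, let $\Phi_i(s,t)=S(z+\delta s,\omega+Lt)$. By (2),

$$\partial_s^\alpha\partial_t^\beta\Phi_i=O\big(\lambda\,\delta^{|\alpha|}(L/\lambda)^{|\beta|}\big). \tag{4}$$

By (3), each of $\lambda\delta^2$, $\delta L$ and $L^2/\lambda$ is at most $n$. Hence the second derivatives of $\Phi_i$ are $\lesssim n$, and the higher ones are $O(n)$.

Let $(p_i,q_i)\in\mathbb Z^{2d}$ be a lattice point nearest to $4\nabla\Phi_i(0,0)$. The point $q_i/4L$ approximates $\nabla_\xi S(z,\omega)$, which is the routing map of [1]. Put

$$\phi_i(s,t)=\Phi_i(s,t)-(p_i\cdot s+q_i\cdot t)/4,$$

so that $|\nabla\phi_i|\lesssim n$. Fix $\psi\in C_c^\infty((-2,2)^d)$ equal to one on $[0,1]^d$, and define

$$g_i(s,t)=\psi(s)\psi(t)\,a(z+\delta s,\omega+Lt)\,e(\phi_i(s,t)).$$

For $y=z+\delta s$ in the tile and $\xi=\omega+Lt$ in the box,

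$$K(y,\xi)=e(p_i\cdot s/4)\;g_i(s,t)\;e(q_i\cdot t/4). \tag{5}$$

### 2.3 Separated representations around a Fourier kernel

Let $H_i=n^{-1}\partial_s\partial_t\Phi_i(0,0)$, a real $d\times d$ matrix with $\|H_i\|\lesssim1$. Define $R_i$ by

$$\phi_i(s,t)=\phi_i(s,0)+\phi_i(0,t)-\phi_i(0,0)+n\,s\cdot H_it+R_i(s,t).$$

By (4),

$$\nabla_sR_i=\int_0^1\big[\partial_s\partial_t\Phi_i(s,\tau t)-\partial_s\partial_t\Phi_i(0,0)\big]t\,d\tau=O(\delta^2L+\delta L^2/\lambda)=O(n\delta).$$

For $|\alpha|\ge2$,

$$\partial_s^\alpha R_i=\partial_s^\alpha\Phi_i(s,t)-\partial_s^\alpha\Phi_i(s,0)=O(\delta^{|\alpha|}L)=O(n\delta^{|\alpha|-1}).$$

Set $\eta=(n\delta)^{1/2}=n^{3/4}N^{-1/4}$, so that $\delta\le\eta\le N^{-1/8}$. Then $\partial_s^\alpha R_i=O(\eta^{|\alpha|})$ for all $\alpha\neq0$. By the chain and product rules, $b_i=a(z+\delta s,\omega+Lt)\,e(R_i)$ satisfies $\partial_s^\alpha b_i=O(\eta^{|\alpha|})$ for all $\alpha$. Taylor's formula in $s$ gives, uniformly on $[-2,2]^{2d}$,

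$$g_i(s,t)=\sum_{|\alpha|<r}f_{i,\alpha}(s)\;e(n\,s\cdot H_it)\;\tilde f_{i,\alpha}(t)+O(N^{-r/8}), \tag{6}$$

with the bounded factors

$$f_{i,\alpha}=\psi(s)s^\alpha e(\phi_i(s,0)-\phi_i(0,0)),\qquad \tilde f_{i,\alpha}=\psi(t)e(\phi_i(0,t))\,\partial_s^\alpha b_i(0,t)/\alpha!.$$

Because we keep the oscillatory factor $e(n\,s\cdot H_it)$ intact, each order of the expansion gains a power of $N$.

## 3 The deep FIONet: architecture and approximation

### 3.1 Branches and blocks

A *branch* is a map

$$v\longmapsto A(y)\,(h*v)(T(y)).$$

The *filter* $h$ acts by cyclic convolution, multiplying $\hat v(\xi)$ by $\hat h(\xi)$. The *warp* is a map $T:G\to G$, and the *multiplier* is a function $A:G\to\mathbb C$.

A *block* maps a stack of images, called channels, to another stack. Each of its branches reads one input channel and adds its result to one output channel. A *FIONet of depth $k$ and width $W$* is a composition of $k$ blocks with at most $W$ branches each, starting and ending with one channel. All channels live on the original grid $G$, so the weights $\Theta$ consist of $O(kWN^d)$ numbers.

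The approximant in [1] is one block, with a branch for each frequency box and each term of the separated representation. As shown there, a U-Net can implement the filters exactly. A fully connected ReLU routing network can interpolate any warp on the finite grid. An off-grid warp with multilinear interpolation is a sum of $2^d$ of our branches.

### 3.2 Approximating FIOs by a cascade

**Theorem 1.** *Assume (2). For every integer $m\ge1$ and every $N$ there is a FIONet of depth $11$ and width at most $Cm^d$ such that, for all images $u$,*

$$\|F[u]-\mathrm{FIONet}_\Theta[u]\|\le\max_{y\in G}\big|F[u](y)-\mathrm{FIONet}_\Theta[u](y)\big|\le C_mN^{-m}\|u\|.$$

*The constant $C$ depends only on $d$ and on the bounds (2) for the second derivatives of $S$. The constant $C_m$ does not depend on $N$ or $u$.*

The proof is in Appendix A. It uses the $O(m^d)$ parallel terms only on very small arrays, which gives an operation count that does not depend on $m$.

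**Corollary 1.** *Assume (2). With precomputed weights, $F[u]$ can be evaluated in $O(N^d\log N)$ arithmetic operations with error $O(N^{-\infty})\|u\|$. More generally, if discrete Fourier transforms (DFTs) of length $\ell$ cost $O(\ell\log^\theta\ell)$ operations for some $0<\theta\le1$, then $O(N^d\log^\theta N)$ operations suffice.*

A recent preprint [16] states such a DFT bound with $\theta=1-10^{-13}$, in exact complex arithmetic with unrestricted coefficients. Corollary 1 transfers that saving to FIOs. Nothing else here depends on it.

**Corollary 2.** *Let $F_1,\dots,F_k$ satisfy (2), with $a$ and $S-y\cdot\xi$ of period one in $y$ for $\xi\in\mathbb Z^d$. Let them act on smooth periodic functions by (1), summed over all of $\mathbb Z^d$. For every $m$, the map $u\mapsto(F_k\cdots F_1u)|_G$ is approximated to $O(N^{-m})$ in operator norm by a FIONet of depth $10k+1$ whose width is bounded independently of $N$.*

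In a smooth periodic medium, the half-wave propagator has this form for short times by Lax's construction [17], once the smoothing remainder is absorbed in $a$. By the group property, Corollary 2 covers any fixed time, including times after caustics form.

### 3.3 The limits of a single block

One block with branches $(h_j,T_j,A_j)$ responds to the plane wave $e(x\cdot\xi)$ with

$$K'(y,\xi)=\sum_{j=1}^WA_j(y)\,\hat h_j(\xi)\,e(T_j(y)\cdot\xi).$$

Define its mean-square error and its *energy* by

$$\mathrm{err}^2=N^{-2d}\sum_{y\in G,\,\xi\in\Omega}|K-K'|^2,\qquad E=\sum_jE_j,\qquad E_j=N^{-2d}\sum_{y}|A_j(y)|^2\sum_\xi|\hat h_j(\xi)|^2.$$

Testing on plane waves shows that $\mathrm{err}$ is at most the operator-norm error. The energy is the total expected power of the branches on white noise of unit variance. It is bounded whenever the multipliers and $\sum_j|\hat h_j|^2$ are uniformly bounded.

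**Theorem 2.** *Assume (2), with $S$ homogeneous of degree one for $|\xi|\ge1$. Suppose that $\partial_{y_\mu}\partial_{\xi_\kappa}^2S(y_0,\xi_0)\ne0$ for some $\mu,\kappa$, some $y_0\in(0,1)^d$ and some $|\xi_0|>1$. Suppose also that $|a|$ is bounded away from zero for large $|\xi|$ in a conic neighborhood of $(y_0,\xi_0)$. There are $c,\varepsilon_0>0$ such that, for large $N$, every single block with $\mathrm{err}\le\varepsilon_0$ satisfies*

1. $WE\ge c\sqrt N$;
2. $W\ge c\log N/\log\log N$, *with no restriction on its weights.*

*In the other direction:*

3. *For each $\varepsilon>0$, one block attains $\mathrm{err}\le\varepsilon$ with $E=O(1)$ and $W=O(N^{(d-1)/2})$. For each $m,\gamma>0$, one block of width $O(N^{(d-1)/2+\gamma})$ attains operator-norm error $O(N^{-m})$.*

Part 3 is a variant of the wedge construction in [4]. We include it because it shows that part 1 is sharp for $d=2$.

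For $d\ge2$, the hypotheses hold when $a=1$ and $S=y\cdot\xi+c_0(y)|\xi|$ with $c_0$ nonconstant. Theorem 2 concerns blocks whose filters are convolutions, as in the proof in [1]. It does not cover arbitrary nonlinear U-Nets.

## 4 Conclusion and future work

A fixed number of filters, warps and multipliers represents a smooth FIO to any prescribed order at all resolutions, provided they are composed. Our results concern expressivity in exact arithmetic. The constants are large, and we make no claim about training.

Three questions remain open. The least depth that allows bounded width lies between two and eleven. For one block with unrestricted weights in the plane, the necessary width lies between $\log N/\log\log N$ and $\sqrt N$. We also do not know whether the width in Theorem 1 can be made independent of $m$.

## Appendix A. Eleven blocks approximate FIOs: Proof of Theorem 1

We may assume that $N$ is large, since for bounded $N$ the zero network works after enlarging $C_m$. The argument has three parts:

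- (i) FIONets of bounded width implement sparse matrices and large collections of small Fourier transforms;
- (ii) such maps reduce $F$ to the sampled local kernels $g_i$;
- (iii) such maps also apply the local kernels.

### Part (i)

Call a matrix *thin* if it has $\lesssim N^d$ rows and columns and $\lesssim1$ nonzero entries in each row. Diagonal scalings, restrictions, zero-padding and reindexing are thin. So is the product of two thin matrices.

A *batch of side $\ell$* is a direct sum of $I$ matrices with rows and columns indexed by $[\ell]^d$, where $I\ell^d\lesssim N^d$. It is a *convolution batch* if all summands equal the same Toeplitz matrix $(h(p-q))_{p,q}$.

A matrix *has $k$ stages* if it is an alternating product of $k+1$ thin matrices and $k$ convolution batches. Stages add under composition.

**Lemma A.1.** *An operator on images with $k$ stages is a FIONet of depth $k+1$ and width $\lesssim1$.*

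*Proof.* Consider one convolution batch. Since $\ell\lesssim N$, we may assume $\ell\le N/2$. Otherwise, cover $[\ell]^d$ by $\lesssim1$ disjoint cubes of side $N/2$ and treat each pair of input and output cubes in separate channels.

Place the arrays at the pixel positions $2\ell j+[\ell]^d$ with $j\in[\lfloor N/2\ell\rfloor]^d$. One channel holds at least $(N/4\ell)^d$ arrays, so $\lesssim1$ channels hold them all. Different arrays are separated by gaps of at least $\ell$ pixels, also across the periodic boundary. Cyclic convolution with $h$ truncated to $|p|_\infty<\ell$ therefore performs the batch. Packing and unpacking are thin, and we absorb them into the neighboring factors.

A thin matrix between stacks of $\lesssim1$ channels is a sum of $\lesssim1$ maps, each from one channel to one channel and with at most one nonzero entry per row. Such a map has the form $v\mapsto A\cdot(v\circ T)$. Thus each convolution, together with the thin matrix that follows it, is a block of width $\lesssim1$. The initial thin matrix is one more block, with identity filters. ∎

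**Lemma A.2.** *(a) A batch with summands $(e(p\cdot B_iq))_{p,q}$, where the $B_i$ are real symmetric matrices, has two stages. It has one stage if all $B_i$ coincide. In particular, a batch of DFTs has one stage.*

*(b) A matrix with $\lesssim N^d$ rows, columns and nonzero entries has one stage.*

*Proof.* (a) Symmetry gives Bluestein's identity

$$e(p\cdot Bq)=e(\tfrac12p\cdot Bp)\;e\big(-\tfrac12(p-q)\cdot B(p-q)\big)\;e(\tfrac12q\cdot Bq).$$

This proves the one-stage claim. If $B_i$ varies, embed each middle Toeplitz factor in a circulant on $(\mathbb Z/2\ell\mathbb Z)^d$. These circulants are applied by a batch of DFTs, a diagonal matrix and a batch of inverse DFTs.

(b) List the nonzero entries, row after row, along the lexicographic order of a cube with $\lesssim N^d$ points. A thin matrix multiplies each entry by the corresponding input coordinate. Convolution with the indicator of the lexicographically nonnegative vectors of $\mathbb Z^d$ then gives all prefix sums of these products. Each output coordinate is a signed sum of at most two prefix sums, so the last step is thin. ∎

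Translating the index cubes in (a) only introduces diagonal factors. We use this freely.

### Part (ii)

We need the following standard estimate. Let $b$ be supported in a fixed compact set, with all derivatives $O(1)$. Let $\phi$ be real, with $|\nabla\phi|_\infty\le\Lambda n$ and all higher derivatives $O(n)$ on that set, where $\Lambda\geq1$. Then for every $k$,

$$\int b(x)\,e(\phi(x)-\zeta\cdot x)\,dx=O(|\zeta|^{-k})\qquad\text{if }|\zeta|_\infty\ge2\Lambda n. \tag{7}$$

To see this, integrate by parts $k$ times in a coordinate where $|\zeta_j|$ is largest. The derivative of the total phase in that coordinate has modulus at least $|\zeta|_\infty/2$.

We apply (7) twice, with a common $\Lambda\lesssim1$. Let $M$ be the power of two in $[4\Lambda n,8\Lambda n)$, and put

$$P=\mathbb Z^d\cap[-2M,2M)^d,\qquad \mathcal D(s)=(4M)^{-d}\sum_{k\in P}e(k\cdot s/4).$$

Extend $g_i$ with period $4$ in each variable. By (7), the moduli of its Fourier coefficients with index outside $P\times P$ sum to $O(N^{-\infty})$. The error of trigonometric interpolation is at most twice this sum. Hence

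$$g_i(s,t)=\sum_{p,q\in P}\mathcal D(s-p/M)\;g_i(p/M,q/M)\;\mathcal D(t-q/M)+O(N^{-\infty}). \tag{8}$$

Let $\Gamma$ be the direct sum over $i$ of the matrices $(g_i(p/M,q/M))_{p,q\in P}$. It is a batch, because $(N/n)^d(4M)^d\lesssim N^d$. For $i=(z,\omega)$, $y=z+\delta s$ in the tile and $\xi=\omega+Lt$ in the box, set

$$U(y;i,p)=e(p_i\cdot s/4)\,\mathcal D(s-p/M),\qquad V(i,q;\xi)=e(q_i\cdot t/4)\,\mathcal D(t-q/M).$$

All other entries of $U$ and $V$ are zero. By (5) and (8),

$$K=U\,\Gamma\,V+O(N^{-\infty})\quad\text{entrywise on }G\times\Omega. \tag{9}$$

**The matrix $V$ has two stages.** Define the periodic functions $c_\omega(x)=\sum_{\xi\in\Omega_\omega}e(x\cdot(\xi-\omega))\hat u(\xi)$. Expanding $\mathcal D$ gives

$$(V\hat u)(i,q)=(4M)^{-d}\sum_{k\in P}e\Big(-\frac{k\cdot q}{4M}\Big)\,c_\omega\Big(\frac{q_i+k}{4L}\Big).$$

Pad each box with zeros to side $4D$. There are $\lesssim\delta^{-d}$ boxes and $\delta^{-d}D^d=N^d$, so one batch of DFTs evaluates every $c_\omega$ on $(4D)^{-1}\mathbb Z^d$ modulo $\mathbb Z^d$. Since $L$ divides $D$, this grid contains the points $(q_i+k)/4L$. A thin matrix selects these values, and a second batch of DFTs performs the sum over $k$.

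**The matrix $U$ has three stages.** Given an array $w(i,p)$, compute in turn

$$w'(i,k)=(4M)^{-d}\sum_{p\in P}e\Big(-\frac{k\cdot p}{4M}\Big)w(i,p),\qquad k\in P,$$

$$w''(z,l)=\sum_{\omega}\ \sum_{k\in P:\ p_{(z,\omega)}+k\,\equiv\, l\ (\mathrm{mod}\ 4D)}w'((z,\omega),k),\qquad l\in[4D]^d,$$

$$(Uw)(z+j/N)=\sum_{l\in[4D]^d}e\Big(\frac{l\cdot j}{4D}\Big)w''(z,l),\qquad j\in[D]^d.$$

The last identity holds because $s=j/D$ at the pixel $z+j/N$. The first and third steps are batches of DFTs. The second has exactly one nonzero entry per column, so Lemma A.2(b) applies, however many terms fall on the same $l$. This is why $S$ may be degenerate.

### Part (iii)

**Lemma A.3.** *The batch with summands $(e(n\,s\cdot H_it))_{s,t\in P/M}$ agrees entrywise, up to $O(N^{-\infty})$, with a batch that has four stages.*

*Proof.* Fix $H=H_i$. By the polar decomposition, $H$ is a symmetric matrix $B$ with $\|B\|=\|H\|$ times an orthogonal matrix. In a suitable orthonormal basis, the latter is a direct sum of signs and plane rotations. Each plane rotation is a product of two reflections. Hence

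$$H=BJJ',\qquad\text{with }J,J'\text{ symmetric and orthogonal}.$$

For $s,t\in[-2,2]^d$, the vector $w=Bs+J't$ satisfies $|w|\le\rho$ for some $\rho\lesssim1$ independent of $i$. Fix a smooth $\chi$ that equals one for $|v|\le\rho+1$ and vanishes for $|v|\ge\rho+2$. Consider

$$\Sigma(s,t)=M^{-d}\sum_{v\in\mathbb Z^d/M}e(n\,s\cdot Bv)\;\chi(v)\,e(-\tfrac n2v\cdot Jv)\;e(n\,v\cdot J't).$$

The total phase is $n(w\cdot v-\frac12v\cdot Jv)$. On the support of $\chi$ its gradient is at most $(2\rho+2)n$, so we take $\Lambda\ge2\rho+2$. By Poisson summation and (7), $\Sigma$ differs from the corresponding integral over $v$ by $O(N^{-\infty})$. Substituting $v=Jw+x$ and using $J^2=I$, that integral equals

$$e(\tfrac n2w\cdot Jw)\int\chi(Jw+x)\,e(-\tfrac n2x\cdot Jx)\,dx.$$

The stationary phase expansion for a quadratic phase [18, Lemma 7.7.3] has leading term $\epsilon_Jn^{-d/2}$ times the amplitude at zero, with $|\epsilon_J|=1$. Its other terms involve only derivatives of positive order of the amplitude at zero. Its remainder after $k$ terms is $O(n^{-d/2-k})$, uniformly when the amplitudes are bounded in $C_c^\infty$ and $\|J^{-1}\|=1$. Here $\chi(Jw+x)=1$ for $|x|\le1$, so

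$$\Sigma(s,t)=\epsilon_Jn^{-d/2}\,e(\tfrac n2w\cdot Jw)+O(N^{-\infty}).$$

Now

$$\tfrac12w\cdot Jw=\tfrac12Bs\cdot JBs+s\cdot Ht+\tfrac12J't\cdot JJ't.$$

Therefore

$$e(n\,s\cdot Ht)=\epsilon_J^{-1}n^{d/2}\,e(-\tfrac n2Bs\cdot JBs)\;\Sigma(s,t)\;e(-\tfrac n2J't\cdot JJ't)+O(N^{-\infty}).$$

The integer vectors $Ms$, $Mv$ and $Mt$ range over cubes of side $\lesssim n$. Taken over all $i$, the matrices $\Sigma$ thus form a product of two batches with a diagonal matrix between them. Both batches are as in Lemma A.2(a), with the symmetric matrices $nM^{-2}B$ and $nM^{-2}J'$. This gives four stages. ∎

### Assembling the network

By (6) and Lemma A.3, there are batches $\Gamma_\alpha$, each with four stages, such that $\Gamma=\sum_{|\alpha|<r}\Gamma_\alpha+O(N^{-r/8})$ entrywise. Let $\mathcal F$ be the DFT $u\mapsto\hat u$, which has one stage, and define

$$\mathrm{FIONet}_\Theta=\sum_{|\alpha|<r}U\,\Gamma_\alpha\,V\,\mathcal F. \tag{10}$$

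Each summand has $3+4+2+1=10$ stages. By Lemma A.1 it is a FIONet of depth $11$ and width $\lesssim1$. Running the summands in parallel gives depth $11$ and width $\lesssim r^d$.

The entries of $U$ and $V$ have modulus at most one. For given $(y,\xi)$ only one pair $i$ contributes to (9), through $(4M)^{2d}=O(N^{d/3})$ terms. So $\sum_\alpha U\Gamma_\alpha V$ differs from $K$ by $O(N^{d/3-r/8})$ entrywise. Since $\sum_\Omega|\hat u|\le N^{d/2}\|u\|$, the error at every pixel is $O(N^{d-r/8})\|u\|$. Taking $r=8(m+d)$, with any fixed $\gamma\le1/6$, proves the theorem. ∎

## Appendix B. Fast evaluation and compositions: Proofs of the corollaries

**Corollary 1.** Evaluate (10) as $U(\sum_\alpha\Gamma_\alpha)V\mathcal F$. A thin matrix costs $\lesssim N^d$ operations. By circulant embedding, a convolution batch of side $\ell\ge2$ costs a constant times $N^d\log^\theta\ell$. The batches inside $\Gamma_\alpha$ have side $\lesssim n\le N^\gamma$. For large $N$, the total is therefore at most

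$$CN^d(1+r^d\gamma^\theta)\log^\theta N,$$

with $C$ independent of $r$ and $\gamma$. Choose $r=8(m+d)$ and $\gamma=r^{-d/\theta}$.

For each $m$ there is then a threshold $N_m$ beyond which the cost is at most $2CN^d\log^\theta N$ and the error is at most $N^{1-m}\|u\|$. Take the thresholds strictly increasing, and use the $m$th construction for $N_m\le N<N_{m+1}$. The fast Fourier transform gives the case $\theta=1$. ∎

**Corollary 2.** Let $\hat K(\zeta,\xi)$ be the Fourier coefficients in $y$ of the kernel of one factor. They are bounded. By (2) and integration by parts on the torus, there is $C_*$ such that they are $O(|\zeta|^{-\infty})$ for $|\zeta|\ge C_*(1+|\xi|)$.

Let $\|u\|=1$, $v_0=u$ and $v_j=F_jv_{j-1}$. We claim that there are constants $c_j$ such that, uniformly in $u$ and large $N$,

$$\sum_\zeta|\hat v_j(\zeta)|\le N^{c_j},\qquad \hat v_j(\zeta)=O(|\zeta|^{-\infty})\quad\text{for }|\zeta|\ge c_jN.$$

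This is clear for $j=0$. For the inductive step, let $|\zeta|\ge c_jN$ with $c_j$ large, and split the sum $\hat v_j(\zeta)=\sum_\xi\hat K(\zeta,\xi)\hat v_{j-1}(\xi)$. Where $C_*(1+|\xi|)\le|\zeta|$, use the decay of $\hat K$. Elsewhere $|\xi|\ge\max(c_{j-1}N,|\zeta|/2C_*)$, and we use the decay of $\hat v_{j-1}$. This proves the second bound. The first follows because $\hat K$ is bounded and only $O(N^d)$ frequencies remain.

Choose $N'=CN$, where $C$ is a power of two exceeding $2\max_jc_j$. On the grid of side $N'$, truncation and aliasing errors in each $v_j$ are $O(N^{-\infty})$. We may thus replace each $F_j$ by its discrete version (1) on that grid, which has norm $O(N^{d/2})$. Replacing these in turn by (10), with $r$ large enough, gives total error $O(N^{-m})$.

The first DFT can be taken on $G$ and padded with zeros, and the final restriction to $G$ is thin. Expanding the product gives a bounded number of terms with $10k$ stages each, on arrays of size $O(N^d)$. Lemma A.1 applies, with constants that now also depend on $F_1,\dots,F_k$. ∎

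## Appendix C. The width of one block: Proof of Theorem 2

Here $c$ and $C$ denote positive constants depending only on $a$ and $S$. By homogeneity there are cubes $Y\subset(0,1)^d$ and $X\subset(-\frac12,\frac12)^d$, with $X$ away from the origin, such that for large $N$

$$|a|\ge c,\qquad|\partial_{y_\mu}\partial_{\xi_\kappa}^2S|\asymp N^{-1}\qquad\text{on }Y\times NX.$$

We take $X$ half-open, with side $\sigma$ a sufficiently small fixed negative power of two.

Let $\mathcal Y$ be a line of pixels of $Y$ in direction $\mu$, and $\mathcal X$ a line of lattice points of $NX$ in direction $\kappa$. For $y\neq y'$ in $\mathcal Y$, put $\Delta=S(y,\cdot)-S(y',\cdot)$. With primes on $\Delta$ denoting derivatives along $\mathcal X$,

$$|\Delta''|\asymp|y-y'|/N,\qquad|\Delta'''|\le C|y-y'|/N^2, \tag{11}$$

and $\Delta''$ has constant sign. By (2), $a(y,\cdot)$ is bounded and has bounded variation along $\mathcal X$. Products of amplitudes can therefore be removed from the exponential sums below by partial summation.

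### Part 1

Let $T$ be any warp, and put $Z(y,\xi)=\overline{K(y,\xi)}\,e(T(y)\cdot\xi)$. Van der Corput's test [19, Theorem 2.2] states that if $|f''|\asymp\rho$ on an interval of length at most $N$, then the sum of $e(f)$ over its integer points is $O(N\rho^{1/2}+\rho^{-1/2})$. The warp adds only a linear term to the phase. So (11) gives

$$\Big|\sum_{\xi\in\mathcal X}Z(y,\xi)\overline{Z(y',\xi)}\Big|\le\frac{CN}{(1+N|y-y'|)^{1/2}},\qquad y,y'\in\mathcal Y,$$

the case $y=y'$ being trivial.

The absolute row sums of this Gram matrix are at most $CN^{3/2}$. Hence $Z$ restricted to $\mathcal Y\times\mathcal X$ has spectral norm at most $CN^{3/4}$. On the grid points of $Y\times NX$, the matrix $Z$ is an array of at most $N^{d-1}\times N^{d-1}$ such pieces, so its norm there is at most $CN^{d-1/4}$.

Write $\langle f,g\rangle=N^{-2d}\sum f\bar g$, summed over the same points. Then $\langle K,K\rangle\ge c$. If $\varepsilon_0$ is small, Cauchy–Schwarz gives $|\langle K',K\rangle|\ge c/2$. Applying the norm bound to each branch,

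$$c/2\le CN^{-1/4}\sum_{j=1}^WE_j^{1/2}\le CN^{-1/4}\sqrt{WE}.$$

### Part 2

We may assume $W\le\log N$. By averaging, choose lines $\mathcal Y$ and $\mathcal X$ such that the mean of $|K-K'|^2$ on $\mathcal Y\times\mathcal X$ is at most $C\varepsilon_0^2$.

Let $Q\le\sigma N$ be a power of two, to be chosen, and let $\tau=\sigma N/Q$. Let $\xi$ range over the first $\tau$ points of $\mathcal X$, and write $\xi+l\tau$ for translation along $\mathcal X$. Define

$$k_{y,\xi}=\big(K(y,\xi+l\tau)\big)_{l\in[Q]}\in\mathbb C^Q,$$

and define $k'_{y,\xi}$ from $K'$ in the same way.

Color each $y\in\mathcal Y$ by the numbers $\zeta_j=e(\tau\,T_j(y)_\kappa)$, $j\le W$. These are roots of unity of order dividing $Q/\sigma$, so there are at most $(Q/\sigma)^W$ colors. For a fixed color and a fixed $\xi$, every $k'_{y,\xi}$ lies in the span of the $W$ vectors $(\hat h_j(\xi+l\tau)\zeta_j^l)_{l\in[Q]}$. Let $\Pi$ be the orthogonal projection onto this span.

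We have $|\Pi k|^2\ge|k|^2-|k-k'|^2$. For small $\varepsilon_0$, the average of $|\Pi k_{y,\xi}|^2$ over $y$ and $\xi$ is thus at least $cQ$. Within one color class, the average over $y$ equals $\operatorname{tr}(\Pi\,\mathbb E_y[kk^*])$, which is at most $\sqrt W\,\|\mathbb E_y[kk^*]\|_{\mathrm{HS}}$. By Jensen's inequality,

$$Q^2\le CW\;\mathbb E_{y,y'}\mathbb E_\xi\,|k_{y',\xi}^*k_{y,\xi}|^2, \tag{12}$$

where $y$ is uniform on $\mathcal Y$ and $y'$ is uniform on the color class of $y$.

Expand the square as a sum over $l,l'\in[Q]$. The terms with $l=l'$ contribute at most $CQ$. For $l\ne l'$ and $y\ne y'$, the phase is $f(\xi)=\Delta(\xi+l\tau)-\Delta(\xi+l'\tau)$. Put $\rho=|l-l'|\,\tau|y-y'|/N\le\sigma$. By (11),

$$|f'|\asymp\rho,\qquad|f''|\le C\rho/N,$$

and $|f'|\le1/2$ because $\sigma$ is small. Sum by parts using

$$e(f(\xi))=\frac{e(f(\xi+1))-e(f(\xi))}{e(f(\xi+1)-f(\xi))-1}.$$

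The reciprocal of the denominator has size and total variation at most $C/\rho$. So the average of this term over $\xi$ has modulus at most $C/(\tau\rho)\le CQ^2/(N|y-y'|)$. Including the trivial case $y=y'$, we obtain

$$\mathbb E_\xi\,|k_{y',\xi}^*k_{y,\xi}|^2\le CQ+\frac{CQ^4}{1+N|y-y'|}.$$

The sum of $(1+N|y-y'|)^{-1}$ over $y'\in\mathcal Y$ is at most $C\log N$. The average over $y$ of the reciprocal size of its class equals the number of nonempty classes divided by $|\mathcal Y|\asymp N$. Hence (12) becomes

$$Q^2\le C_1W\Big(Q+Q^4(Q/\sigma)^W\,\frac{\log N}N\Big)$$

for some $C_1\ge1$ independent of $Q$ and $W$.

Take $Q$ to be the least power of two with $Q\ge2C_1W$, which is admissible for large $N$. Then $N/\log N\le(Q/\sigma)^{W+3}$. Since $Q\le4C_1\log N$, taking logarithms gives $W\ge c\log N/\log\log N$.

### Part 3

Let $N^{-1/2}\le\vartheta\le1$ and fix an integer $r\ge1$. One branch reproduces the frequency $\xi=0$ exactly. Partition the rest of $\Omega$ into $O(\vartheta^{-1}N^{(d-1)/2})$ sets of angular diameter at most $N^{-1/2}$ and diameter $O(\vartheta N)$. Partition $G$ into $O(\vartheta^{-d})$ cubes of side at most $\vartheta$.

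Fix a cube, a frequency set, and a point $\xi_*$ of that set. By Euler's identity and Taylor's formula in the angle, the remainder $R=S(y,\xi)-\nabla_\xi S(y,\xi_*)\cdot\xi$ and all its $y$-derivatives are $O(|\xi|/N)=O(1)$.

Write $\nabla_\xi S(y,\xi_*)=T(y)+x(y)$, with $T(y)\in N^{-1}\mathbb Z^d$ and $|x(y)|_\infty\le1/N$. Reduced modulo $\mathbb Z^d$, the map $T$ is a warp. We have

$$K=\big[a\,e(R)\big]\;\big[e(x(y)\cdot(\xi-\xi_*))\big]\;e(x(y)\cdot\xi_*)\;e(T(y)\cdot\xi).$$

Expand the first bracket in $y$ about a corner of the cube, and the second in powers of $(\xi-\xi_*)/N$, both through degree $r-1$. The entrywise error is $O(\vartheta^r)$. The result is a sum of at most $r^{2d}$ branches, with bounded $A_j$ supported in the cube and bounded $\hat h_j$ supported in the frequency set.

Summing over cubes and frequency sets gives $E=O(1)$ and $W=O(\vartheta^{-d-1}N^{(d-1)/2})$. For the first claim, take $r=1$ and $\vartheta$ a small constant depending on $\varepsilon$. For the second, assume $\gamma\le1$, take $\vartheta=N^{-\gamma/(d+1)}$, and choose $r$ so that $N^{d/2}\vartheta^r\le N^{-m}$. ∎
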